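# Convergence of the iterates of a truncated SQP algorithm on analytic equality constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Chauvier, Fuduli, and Gilbert for their line-search truncated SQP algorithm states that the constraints $c_k$ and the reduced gradients $g_k$ tend to zero. We first extend it to Hilbert spaces, with unchanged assumptions. For analytic data, we then show that bounded iterates converge to a single stationary point along a path of finite length. The reduced Hessian may be singular or indefinite, and the conjugate gradient iterations may be truncated anywhere. The curvature threshold may tend to zero, provided it dominates $\|g_k\|+\|c_k\|^q+\varepsilon_k$, where $q<1$ and $\varepsilon_k$ is the error in the Hessian. The operators used by the algorithm are assumed bounded and the tangent bases uniformly injective. In infinite dimension, Palais–Smale and Legendre conditions are also assumed. Polynomial examples show that none of the three exponents in the threshold can be improved.

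**Key-words:** Cheeger inequality – convergence of the iterates – equality constraint – exact penalty function – line-search – Łojasiewicz inequality – sequential quadratic programming – truncated conjugate gradient algorithm.

## 1 Introduction

This paper deals with the asymptotic behavior of a Newton-like method for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:X\to\mathbb R$ and $c:X\to Y$ are smooth, possibly nonconvex, and $X$ and $Y$ are real Hilbert spaces. Nonlinear programming corresponds to $X=\mathbb R^n$ and $Y=\mathbb R^m$. Infinite-dimensional spaces arise in optimal control.

The method is Algorithm TSQP of Chauvier, Fuduli, and Gilbert [4], a constrained version of the truncated Newton method of Dembo and Steihaug [6]. Its tangent step is computed by conjugate gradient (CG) iterations, which are stopped at the latest when they meet a direction of curvature less than a threshold $\nu_k$. Theorem 3.2 of [4] shows, under boundedness assumptions, that the constraints $c_k$ and the reduced gradients $g_k$ tend to zero. Its proof uses the finiteness of $n-m$, and one of its assumptions is that a multiplier estimate produced by the CG iterations stays bounded. It does not say whether the iterates converge.

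For analytic data, convergence of the iterates is usually derived from the Łojasiewicz inequality [13]. Absil, Mahony, and Andrews [1] do this for line-search methods whose directions satisfy an angle condition. Bolte and Pauwels [3] treat SQP methods built on strongly convex upper models, and Wang and Petra [17] treat an SQP method with positive definite matrices. Zeng, Liu, Ouyang, and Milzarek [18] obtain convergence of an unconstrained MINRES-based method under the Kurdyka–Łojasiewicz inequality and additional conditions. For a regularized proximal Newton method, Liu, Pan, Wu, and Yang [12] use that inequality when the regularization is bounded away from zero, but assume error bounds when it vanishes with the residual. The recent algorithm closest to TSQP is that of Smee and Roosta [16], who prove a complexity bound for the residuals with a fixed curvature threshold.

A fixed threshold can cut the Newton step forever near a solution with small curvature, so one wants $\nu_k\to0$. No angle condition is then guaranteed. We prove three results that allow for this.

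- Theorem 3.2 extends the theorem of [4] to Hilbert spaces, with the same assumptions.
- Theorem 3.4, our main result, shows that for analytic data and suitable vanishing thresholds, bounded iterates have finite length and converge to a stationary point, at least at a polynomial rate. The operators used by the algorithm must be bounded and the tangent bases uniformly injective. Two further conditions, of Palais–Smale and Legendre type, are automatic in finite dimension. Boundedness of the multipliers becomes a conclusion, and no second order sufficient condition or error bound is needed.
- Theorem 4.1 determines the admissible exponents. Let $\varepsilon_k$ be the error in the Hessian of the Lagrangian, and take

$$\nu_k=\min\bigl(\nu',\ \nu''(\|g_k\|^p+\|c_k\|^q+\varepsilon_k^{\,r})\bigr). \tag{1.2}$$

Under the preceding assumptions, convergence of the iterates is guaranteed if and only if $p\le1$, $q<1$, and $r\le1$. In particular, the choice $p=q=1$ suggested in [4] just fails, even with exact Hessians.

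Two observations on the CG iterations underlie the proofs. First, the curvature test is an isoperimetric inequality on a weighted path, so that Cheeger-type inequalities [5, 7, 11] give bounds free of the dimension. Second, a truncated CG step satisfies a substitute for the angle condition, which can be combined with a Łojasiewicz inequality that also controls the Hessian.

Section 2 establishes these tools. Section 3 states the algorithm and proves its convergence. Section 4 gives the counterexamples and an application to optimal control.

**Notation.** Hilbert and operator norms are denoted by $\|\cdot\|$, scalar products by $u^\top v$, adjoints by $A^\top$, and null spaces by $N(A)$. The letter $C$ stands for positive constants that do not depend on the iteration index and may change from line to line. The unconstrained case $Y=\{0\}$ is allowed.

## 2 The search direction

Let $A(x)=c'(x)$, $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$, and $L(x,\lambda)=\nabla^2_{xx}\ell(x,\lambda)$. A point $x_*$ is *stationary*, with multiplier $\lambda_*$, if $c(x_*)=0$ and $\nabla_x\ell(x_*,\lambda_*)=0$. The direction studied below is that of [4]. We fix $x$ and drop it from the notation.

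### 2.1 System reduction

Suppose that $A$ is surjective. We are given a bounded right inverse $A^-$ of $A$, an isomorphism $Z^-$ from a Hilbert space $U$ onto $N(A)$, and a bounded self-adjoint operator $M$ on $X$. The reduced gradient and the first order multiplier estimate are

$$g=Z^{-\top}\nabla f,\qquad \lambda^{\rm LS}=-A^{-\top}\nabla f. \tag{2.3}$$

Since $I-A^-A$ maps into $N(A)$, there is a unique operator $Z:X\to U$ satisfying the first of the identities

$$Z^-Z=I-A^-A,\qquad \nabla_x\ell(x,\lambda^{\rm LS})=Z^\top g. \tag{2.4}$$

The second follows by applying the adjoint of the first to $\nabla f$.

The search direction is $d=-A^-c+Z^-u$. Here $u$ is an approximate solution of $Hu=v$, where

$$H=Z^{-\top}MZ^-,\qquad v=-g+b,\qquad b=Z^{-\top}MA^-c. \tag{2.5}$$

### 2.2 Conjugate gradient iterations

Let $\nu\in\,]0,1]$ be the curvature threshold.

**Algorithm TCG:**

1. Set $\mathsf u^0=0$ and $\mathsf r^0=v$.
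2. For $j=0,1,\dots$:
   - 2.1. If $\mathsf r^j=0$, or if one wishes to stop, go to Step 3 with $i=j$.
   - 2.2. Set $\mathsf v^0=\mathsf r^0$ if $j=0$, and $\mathsf v^j=\mathsf r^j+(\|\mathsf r^j\|^2/\|\mathsf r^{j-1}\|^2)\mathsf v^{j-1}$ otherwise.
   - 2.3. Go to Step 3 with $i=j$ unless
   $$(\mathsf v^j)^\top H\mathsf v^j\ge\nu\|\mathsf v^j\|^2. \tag{2.6}$$
   - 2.4. With $\mathsf t^j=\|\mathsf r^j\|^2/(\mathsf v^j)^\top H\mathsf v^j$, set $\mathsf u^{j+1}=\mathsf u^j+\mathsf t^j\mathsf v^j$ and $\mathsf r^{j+1}=\mathsf r^j-\mathsf t^jH\mathsf v^j$.
3. Return $u=v$ if $i=0$, and $u=\mathsf u^i$ otherwise.

The stopping rule in Step 2.1 is arbitrary, as long as $i$ is finite. A run with a given threshold is therefore also a run with any smaller one, so $\nu\le1$ is no restriction.

Suppose that $i\ge1$. For $j<i$, the residuals $\mathsf r^j=v-H\mathsf u^j$ are mutually orthogonal and the $\mathsf v^j$ are $H$-conjugate [9]. These algebraic facts only require $H$ to be self-adjoint. For $j<i$, set

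$$a_j=\|\mathsf r^j\|^{-2},\qquad S_j=a_0+\dots+a_j,\qquad \mathsf p^j=a_j\mathsf v^j,\qquad h_j=(\mathsf p^j)^\top H\mathsf p^j .$$

Step 2.2 reads $\mathsf p^j=\mathsf p^{j-1}+a_j\mathsf r^j$. Together with (2.6), this gives

$$\mathsf p^j=\sum_{l\le j}a_l\mathsf r^l,\qquad \|\mathsf p^j\|^2=S_j,\qquad v^\top\mathsf p^j=1,\qquad h_j\ge\nu S_j. \tag{2.7}$$

Since $\mathsf t^j\mathsf v^j=\mathsf p^j/h_j$, we recover the representation of [4]:

$$u=\sum_{j<i}\frac{\mathsf p^j}{h_j}=Jv,\qquad J:=\sum_{j<i}\frac{\mathsf p^j(\mathsf p^j)^\top}{h_j}. \tag{2.8}$$

When $i=0$, we set $J=I$. Let $\Lambda\ge\max(1,\|H\|)$. In all cases,

$$\|u\|^2\le\|J\|\,v^\top u,\qquad \|v\|^2\le\Lambda\,v^\top u. \tag{2.9}$$

The first inequality holds because $J$ is positive semi-definite. For $i\ge1$, the second follows from $v^\top u\ge1/h_0$.

The analysis in [4] rests on the bound $\|J\|\le\max(1,(n-m)/\nu)$. The next proposition removes the dimension from it. Part (i) adapts the proof of the discrete Cheeger inequality [7]. Part (ii) adapts the step-function argument of Kwok, Lau, Lee, Oveis Gharan, and Trevisan [11].

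**Proposition 2.1** *(i) One has $\|J\|\le\Lambda/\nu^2$.*

*(ii) Let $K\ge1$ be an integer and $\mu\in\,]0,1]$. If $z^\top Hz\ge\mu\|z\|^2$ on a subspace of $U$ of codimension less than $K$, then $\|J\|\le 8K^{3/2}(\Lambda/\mu)^{1/2}/\nu$.*

**Proof.** We may assume $i\ge1$. For $y=(y_0,\dots,y_{i-1})\in\mathbb R^i$, put $y_i=0$ and

$$z(y)=\sum_{j<i} a_jy_j\mathsf r^j=\sum_{j<i}(y_j-y_{j+1})\mathsf p^j .$$

By orthogonality and conjugacy,

$$\mathcal N(y):=\|z(y)\|^2=\sum_j a_jy_j^2,\qquad \mathcal E(y):=z(y)^\top Hz(y)=\sum_j h_j(y_j-y_{j+1})^2 .$$

Clearly $\mathcal E\le\Lambda\mathcal N$. Applied to the coordinate vectors, this gives $h_j\le\Lambda a_j$.

An inequality $\mathcal N\le\Gamma\mathcal E$ on $\mathbb R^i$ implies $\|J\|\le\Gamma$. Indeed, every vector $Jw$ is of the form $z(y)$, and $JHJ=J$, so that $\|Jw\|^2\le\Gamma w^\top Jw\le\Gamma\|w\|\|Jw\|$.

Replacing $y_j$ by $\sum_{l\ge j}|y_l-y_{l+1}|$ preserves $\mathcal E$ and does not decrease $\mathcal N$. We therefore fix $y\neq0$ with $y_0\ge\dots\ge y_i=0$, and write $\mathcal N$ and $\mathcal E$ for the values at this $y$. If $\chi$ is nondecreasing and $\chi(0)=0$, summation by parts and (2.7) yield

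$$\nu\sum_j a_j\chi(y_j)=\nu\sum_j S_j\bigl(\chi(y_j)-\chi(y_{j+1})\bigr)\le\sum_j h_j\bigl(\chi(y_j)-\chi(y_{j+1})\bigr). \tag{2.10}$$

(i) Take $\chi(t)=t^2$. The Cauchy–Schwarz inequality gives

$$\nu^2\mathcal N^2\le\mathcal E\sum_j h_j(y_j+y_{j+1})^2 .$$

The last sum is the value of $\mathcal E(\cdot)$ at $((-1)^jy_j)_j$, so it is at most $\Lambda\mathcal N$. Hence $\nu^2\mathcal N\le\Lambda\mathcal E$.

(ii) The *tent* over an interval $[\tau,\tau']$ is the function $t\mapsto\max(0,\min(t-\tau,\tau'-t))$. Functions are applied to $y$ componentwise.

We cut $[0,y_0]$ at points $0=\tau_0<\tau_1<\cdots$ as follows. Given $\tau_{l-1}<y_0$, let $\tau_l\le y_0$ be the first point at which the tent $\psi_l$ over $[\tau_{l-1},\tau_l]$ satisfies $\mathcal N(\psi_l(y))=2\mathcal E/\mu$. We then call $\psi_l$ *saturated*. If there is no such point, take $\tau_l=y_0$; by continuity, $\mathcal N(\psi_l(y))<2\mathcal E/\mu$ in that case.

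Suppose that $K$ tents are saturated. The vectors $\psi_l(y)$ have disjoint supports. For $\beta\in\mathbb R^K$, the function $\phi=\sum_l\beta_l\psi_l$ vanishes at $0$ and is $\|\beta\|$-Lipschitz. Therefore

$$\mathcal E(\phi(y))\le\|\beta\|^2\mathcal E=\tfrac\mu2\,\mathcal N(\phi(y)).$$

Thus $z^\top Hz\le\frac\mu2\|z\|^2$ on a subspace of dimension $K$, which contradicts the assumption. So at most $K-1$ tents are saturated, and $[0,y_0]$ is cut into at most $K$ intervals.

Let $\psi$ be the sum of the tents and $\chi(t)=\int_0^t\psi$. Then $\mathcal N(\psi(y))\le2K\mathcal E/\mu$. For $t\le y_0$, the $\tau_l$ cut $[0,t]$ into at most $K$ pieces, and the integral of $\psi$ over a piece of length $e$ is at least $e^2/4$. Hence $\chi(t)\ge t^2/(4K)$. Since $\psi$ is 1-Lipschitz,

$$\chi(y_j)-\chi(y_{j+1})\le(y_j-y_{j+1})\psi(y_j)+\tfrac12(y_j-y_{j+1})^2 .$$

Inserting these bounds in (2.10) and using $h_j\le\Lambda a_j$, we get

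$$\frac{\nu\mathcal N}{4K}\le\bigl(\mathcal E\,\Lambda\,\mathcal N(\psi(y))\bigr)^{1/2}+\frac{\mathcal E}2\le\Bigl(\Bigl(\frac{2K\Lambda}\mu\Bigr)^{1/2}+\frac12\Bigr)\mathcal E .$$

The result follows, because $4\sqrt2+2\le8$. □

An angle condition would bound the slope $v^\top u/\|u\|$ from below by a fixed multiple of $|v^\top w|/\|w\|$, for every $w$. The next proposition gives a substitute, which is useful when $Hw$ is small.

**Proposition 2.2** *For every $w\in U$,*

$$\|u\|\,|v^\top w|\le v^\top u\,\Bigl(\|w\|+\bigl(3\|J\|\,\|w\|\,\|Hw\|\bigr)^{1/2}\Bigr). \tag{2.11}$$

**Proof.** If $i=0$, then $u=v$ and the Cauchy–Schwarz inequality suffices. Let $i\ge1$ and set

$$\delta=v^\top u=\sum_{j<i}\frac1{h_j},\qquad R=\sum_{j<i}\frac{S_j^{1/2}}{h_j},\qquad S=S_{i-1}.$$

Then $\|u\|\le R\le S^{1/2}\delta$.

We use the averaged iterate $\bar u=S^{-1}\sum_{j<i}a_j\mathsf u^j$ of Hestenes and Stiefel [9]. By (2.7), its residual is $\bar r=v-H\bar u=\mathsf p^{i-1}/S$. Moreover $\bar u=\sum_j\beta_j\mathsf p^j/h_j$ with all $\beta_j\in[0,1]$. Consequently

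$$\|\bar r\|=S^{-1/2}\le\delta/R,\qquad\|\bar u\|\le R,\qquad\bar u^\top H\bar u\le\delta .$$

We next control the negative part of the spectrum of $H$. One has $\mathsf u^j=\pi_j(H)v$, where

$$\pi_0=0,\qquad\pi_{j+1}(s)=\pi_j(s)+h_j^{-1}\sum_{l\le j}a_l\bigl(1-s\pi_l(s)\bigr).$$

By induction, $\pi_j(s)\ge0$ for $s\le0$. Hence $\bar u=\pi(H)v$ for a polynomial $\pi$ that is nonnegative on $]-\infty,0]$. On this half-line, $|s|\pi(s)^2\le(1-s\pi(s))\pi(s)$. If $m$ is the spectral measure of $H$ associated with $v$, then

$$\int_{s<0}|s|\,\pi^2\,dm\le\int_{s<0}(1-s\pi)\,\pi\,dm\le\|\bar r\|\|\bar u\|\le\delta .$$

It follows that $\bar u^\top|H|\bar u\le\bar u^\top H\bar u+2\delta\le3\delta$. Since $w^\top|H|w\le\|w\|\|Hw\|$, we obtain

$$|v^\top w|\le|\bar r^\top w|+|\bar u^\top Hw|\le\frac\delta R\|w\|+\bigl(3\delta\|w\|\|Hw\|\bigr)^{1/2}.$$

Multiply by $\|u\|$, and use $\|u\|\le R$ in the first term and $\|u\|\le(\|J\|\delta)^{1/2}$ in the second. □

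### 2.3 Descent direction

Let $\|\cdot\|_P$ be a norm on $Y$ equivalent to $\|\cdot\|$, with dual norm $\|\cdot\|_D$. The merit function is $\Theta_\sigma=f+\sigma\|c\|_P$. The penalty parameter is governed by the multiplier estimate

$$\widetilde\lambda=\lambda^{\rm LS}+A^{-\top}MZ^-Jg, \tag{2.12}$$

which can be computed along with the CG iterations [4, section 2.4].

From (2.5) and $u=Jv$, one finds $\nabla f^\top d=-g^\top Jg+\widetilde\lambda^\top c$. Since $Ad=-c$, the directional derivative of $\|c\|_P$ along $d$ is $-\|c\|_P$. If $\sigma\ge\|\widetilde\lambda\|_D+\bar\sigma$ with $\bar\sigma>0$, we get, as in [4],

$$D:=-\Theta_\sigma'(x;d)=g^\top Jg-\widetilde\lambda^\top c+\sigma\|c\|_P\ \ge\ g^\top Jg+\bar\sigma\|c\|_P. \tag{2.13}$$

When $c=0$, one has $g^\top Jg=v^\top u\ge\|g\|^2/\Lambda$. Hence $D>0$ unless $c$ and $g$ both vanish.

### 2.4 A Łojasiewicz inequality involving the Hessian

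We now construct the vector $w$ to be used in (2.11). We rely on the following properties of globally subanalytic sets and maps, called *definable* below (see [8]).

- Restrictions of analytic functions to compact balls are definable, and so is every set described from definable ones by a first order formula.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A bounded definable curve on $]0,\eta[$ is, near $0$, a convergent power series in $t^{1/P}$, for some integer $P\ge1$.

Following a curve of worst points across the level sets is an idea used by Kurdyka [10]. The passage to infinite dimension is the Lyapunov–Schmidt reduction used by Simon [15].

**Proposition 2.3** *Let $\varphi$ be analytic near a point $z_*$ of a Hilbert space. Suppose that $\nabla\varphi(z_*)=0$ and that $\nabla^2\varphi(z_*)$ is a Fredholm operator. Then there are $\kappa\in\,]0,\frac12]$ and $C>0$ such that, for every $z$ close to $z_*$ with $t:=\varphi(z)-\varphi(z_*)>0$, some vector $w$ satisfies*

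$$\nabla\varphi(z)^\top w=t,\qquad\|w\|\le Ct^\kappa,\qquad\|\nabla^2\varphi(z)w\|\le C\|\nabla\varphi(z)\|. \tag{2.14}$$

**Proof.** We may assume that $z_*=0$ and $\varphi(0)=0$.

*Finite dimension.* Let $\mathcal B$ be a small closed ball centered at $0$. For $z\in\mathcal B$, set

$$e(z)=\inf\bigl(\{1\}\cup\{\|w\|:\ \nabla\varphi(z)^\top w=\varphi(z),\ \|\nabla^2\varphi(z)w\|\le\|\nabla\varphi(z)\|\}\bigr).$$

If $\varphi\le0$ on $\mathcal B$, there is nothing to prove. Otherwise $\varphi$ takes every small value $t>0$ on $\mathcal B$. Let $\bar e(t)$ be the supremum of $e$ on $\mathcal B\cap\{\varphi=t\}$. The functions $e$ and $\bar e$ are definable. Hence there is a definable curve $\gamma$ in $\mathcal B$ with $\varphi(\gamma(t))=t$ and $e(\gamma(t))\ge\bar e(t)/2$.

Put $w(t)=t\gamma'(t)$ and $G(t)=\nabla\varphi(\gamma(t))$. The expansion of $\gamma$ gives $w(t)=O(t^{1/P})$, and the chain rule gives

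$$G(t)^\top w(t)=t,\qquad\nabla^2\varphi(\gamma(t))\,w(t)=tG'(t).$$

By the first identity, the leading term of $G$ is $G_0t^a$ with $G_0\ne0$ and $0\le a\le1-1/P$. Then $tG'(t)=aG_0t^a+o(t^a)$, so that $\|tG'(t)\|\le\|G(t)\|$ for small $t$.

Thus $w(t)$ is admissible in the definition of $e(\gamma(t))$, and $\bar e(t)=O(t^{1/P})$. With $\kappa=1/(2P)$, we get $\bar e(t)<t^\kappa<1$ for small $t$. This proves (2.14).

*General case.* The kernel $N_0$ of $\nabla^2\varphi(0)$ has finite dimension, and $\nabla^2\varphi(0)$ is an isomorphism of $N_0^\perp$. The analytic implicit function theorem provides an analytic map $\Phi$, defined near $0$ in $N_0$, such that

$$\Phi(0)=0,\qquad\Phi(a)-a\in N_0^\perp,\qquad\nabla\varphi(\Phi(a))\in N_0 .$$

The function $\varphi_0=\varphi\circ\Phi$ satisfies $\nabla\varphi_0(a)=\nabla\varphi(\Phi(a))$. Differentiating gives $\nabla^2\varphi_0(a)=\nabla^2\varphi(\Phi(a))\Phi'(a)$.

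Write $z=\Phi(a)+z'$ with $z'\in N_0^\perp$, and let $G=\|\nabla\varphi(z)\|$. As $z\to0$, the component of $\nabla\varphi(z)$ in $N_0^\perp$ is $\nabla^2\varphi(0)z'+o(\|z'\|)$. Hence $\|z'\|=O(G)$. Since $z'$ is orthogonal to $\nabla\varphi(\Phi(a))$, Taylor's formula gives

$$\|\nabla\varphi_0(a)\|=O(G),\qquad\varphi_0(a)=t+O(G^2).$$

Let $C_0$ be a large constant, and suppose first that $t\ge C_0G^2$. Then $\varphi_0(a)\in[t/2,2t]$. Let $w_0$ be given by the finite-dimensional case for $\varphi_0$ at $a$, and set $w=\Phi'(a)w_0$. Then $\|w\|=O(t^\kappa)$ and

$$\nabla^2\varphi(z)w=\nabla^2\varphi_0(a)w_0+O(\|z'\|)=O(G),$$

$$\nabla\varphi(z)^\top w=\varphi_0(a)+z'^\top\nabla^2\varphi_0(a)w_0+O(\|z'\|^2)=t+O(G^2).$$

In the last line, the middle term vanishes because $z'\perp N_0$. For $C_0$ large, $\nabla\varphi(z)^\top w\in[t/2,2t]$, and a multiple of $w$ satisfies (2.14).

If $t<C_0G^2$, take $w=t\nabla\varphi(z)/G^2$. Its norm $t/G$ is at most $\min((C_0t)^{1/2},C_0G)$, so (2.14) holds again. □

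## 3 The algorithm and its global convergence

Quantities computed at the iterate $x_k$ carry the subscript $k$. Given $\bar\sigma>0$, we require of the penalty parameters that

$$\sigma_k\ge\|\widetilde\lambda_k\|_D+\bar\sigma\ \text{ for all }k,\qquad\{\sigma_k\}\text{ is eventually constant if }\{\widetilde\lambda_k\}\text{ is bounded}. \tag{3.15}$$

This follows from conditions (3.26) of [4], and holds in particular for the rule of Mayne and Polak [14].

**Algorithm TSQP** [4]:

1. Choose $x_0\in X$, $\omega\in\,]0,\frac12[$, $\beta\in\,]0,\frac12]$, and $\bar\sigma>0$.
2. For $k=0,1,\dots$:
   - 2.1. Stop if $c_k=0$ and $g_k=0$.
   - 2.2. Choose $M_k$ and $\nu_k\in\,]0,1]$, compute $u_k$ by Algorithm TCG, and set $d_k=-A_k^-c_k+Z_k^-u_k$.
   - 2.3. Compute $\widetilde\lambda_k$ and choose $\sigma_k$ according to (3.15).
   - 2.4. Starting from $\alpha=1$, replace $\alpha$ by a value in $[\beta\alpha,(1-\beta)\alpha]$ as long as the following condition fails:
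   $$\Theta_{\sigma_k}(x_k+\alpha d_k)\le\Theta_{\sigma_k}(x_k)-\omega\alpha D_k. \tag{3.16}$$
   - 2.5. Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

By (2.4), the algorithm can only stop at a stationary point. We assume from now on that it does not stop. Our first set of assumptions is that of [4], with the Lipschitz condition imposed only where it is used.

**Assumptions 3.1** (i) The functions $f$ and $c$ are continuously differentiable, with Lipschitz derivatives on a convex set containing all the points $x_k$ and $x_k+d_k$. (ii) The sequences $\{A_k^-\}$, $\{Z_k^-\}$, $\{M_k\}$, and $\{\widetilde\lambda_k\}$ are bounded. (iii) Along any subsequence on which $\|c_k\|+\|g_k\|$ is bounded away from zero, so is $\nu_k$.

**Theorem 3.2** *Let $X$ and $Y$ be Hilbert spaces and let Assumptions 3.1 hold. Then $\sigma_k$ has a constant value $\sigma$ for large $k$. If $\{\Theta_\sigma(x_k)\}$ is bounded below, then $c_k\to0$ and $g_k\to0$.*

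**Proof.** The first claim comes from (3.15). We only consider indices beyond which $\sigma_k=\sigma$. Set

$$\Gamma_k=\max(1,\|J_k\|),\qquad B_k=1+\Gamma_k\|c_k\|.$$

We have $\|b_k\|\le C\|c_k\|$, $\|c_k\|\le CD_k$, and $v_k^\top u_k\le2g_k^\top J_kg_k+2\Gamma_k\|b_k\|^2$. With (2.9) and (2.13), this gives

$$v_k^\top u_k+\|g_k\|^2\le CB_kD_k,\qquad\|d_k\|^2\le C\,\Gamma_kB_kD_k. \tag{3.17}$$

Since $A_kd_k=-c_k$, Assumption 3.1(i) implies

$$\Theta_\sigma(x_k+\alpha d_k)\le\Theta_\sigma(x_k)-\alpha D_k+C\alpha^2\|d_k\|^2\qquad(0\le\alpha\le1).$$

A rejected stepsize $\alpha$ therefore satisfies $(1-\omega)D_k<C\alpha\|d_k\|^2$. Hence

$$\alpha_k\ge C^{-1}\min\bigl(1,\ D_k/\|d_k\|^2\bigr). \tag{3.18}$$

By (3.17) and (3.18), $\alpha_k\ge1/(C\Gamma_kB_k)$, and so

$$\frac{\|c_k\|}{\Gamma_kB_k}+\frac{\|g_k\|^2}{\Gamma_kB_k^2}\le C\alpha_kD_k .$$

The right-hand side tends to zero, by (3.16) and the lower bound on $\Theta_\sigma(x_k)$.

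Suppose that $\|c_k\|+\|g_k\|$ is bounded away from zero along a subsequence. Along it, $\Gamma_k$ is bounded, by Assumption 3.1(iii) and Proposition 2.1(i). The last inequality then gives $\|c_k\|/(1+\|c_k\|)\to0$. Thus $c_k\to0$, $B_k$ is bounded, and $g_k\to0$ along the subsequence. This is a contradiction. □

We turn to the convergence of the iterates. Define the Hessian error by

$$\varepsilon_k=\|M_k-L(x_k,\lambda_k^{\rm LS})\| .$$

We shall require that, for some constants $\nu'>0$, $\nu''>0$, and $q\in\,]0,1[$,

$$\nu_k\ge\min\bigl(\nu',\ \nu''(\|g_k\|+\|c_k\|^q+\varepsilon_k)\bigr)\quad\text{for all }k. \tag{3.19}$$

Three cases are worth noting. If $M_k=L(x_k,\lambda_k^{\rm LS})$, then $\varepsilon_k=0$. If $M_k=L(x_k,\lambda_{k-1}^{\rm LS})$, as in the Newton version of [4], then $\varepsilon_k\le C\|\lambda_k^{\rm LS}-\lambda_{k-1}^{\rm LS}\|$ under the assumptions below, and this computable difference may replace $\varepsilon_k$ in (3.19). Finally, a constant threshold satisfies (3.19) for any $M_k$.

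**Assumptions 3.3**

(i) The functions $f$ and $c$ are analytic, and their derivatives are Lipschitz on bounded sets.

(ii) The sequences $\{x_k\}$, $\{A_k^-\}$, $\{Z_k^-\}$, and $\{M_k\}$ are bounded, and there is $\zeta>0$ such that $\|Z_k^-z\|\ge\zeta\|z\|$ for all $k$ and $z$.

(iii) *Palais–Smale condition.* Every subsequence of $\{x_k\}$ along which $c_k\to0$ and $g_k\to0$ has a cluster point in norm.

(iv) *Legendre condition.* If a cluster point $x_*$ of $\{x_k\}$ is stationary with multiplier $\lambda_*$, then $L(x_*,\lambda_*)$ is coercive on a closed subspace of $N(A(x_*))$ that has finite codimension in $N(A(x_*))$.

In finite dimension, (iii), (iv), and the Lipschitz condition in (i) always hold. For (iv), take the subspace $\{0\}$.

**Theorem 3.4** *Let Assumptions 3.3 and condition (3.19) hold. Then $\{\widetilde\lambda_k\}$ is bounded, $\{\sigma_k\}$ is eventually constant, and*

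$$\sum_{k\ge0}\|x_{k+1}-x_k\|<\infty .$$

*The limit $x_*$ of $\{x_k\}$ is stationary, with a unique multiplier $\lambda_*$, and there is $\rho>0$ such that*

$$\|x_k-x_*\|+\|\lambda_k^{\rm LS}-\lambda_*\|+\|c_k\|+\|g_k\|=O(k^{-\rho}).$$

**Proof.** By Assumptions 3.3(i)-(ii), the quantities $c_k$, $A_k$, $g_k$, $\lambda_k^{\rm LS}$, $H_k$, and $\varepsilon_k$ are bounded. So is $Z_k$, by (2.4). Condition (3.19) therefore implies

$$\|g_k\|+\|c_k\|+\|c_k\|^q+\varepsilon_k\le C\nu_k. \tag{3.20}$$

*Step 1: cluster points.* Suppose that $x_k\to x_*$, $c_k\to0$, and $g_k\to0$ along a subsequence, and let $A_*=A(x_*)$. Since $A_*A_k^-\to I$ in norm, $A_*$ is surjective. By (2.4), $A_*^\top\lambda_k^{\rm LS}\to-\nabla f(x_*)$. As $A_*^\top$ is bounded below, $\lambda_k^{\rm LS}$ converges along the subsequence to some $\lambda_*$. Thus $x_*$ is stationary, and $\lambda_*$ is its only multiplier.

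Let $L_*=L(x_*,\lambda_*)$, and let $V$ be the subspace given by Assumption 3.3(iv). Let $\Pi$ be the orthogonal projector onto the finite-dimensional space $N(A_*)\cap V^\perp$. The distance from $\xi\in X$ to $V$ is at most $C(\|\Pi\xi\|+\|A_*\xi\|)$. Since $L_*$ is coercive on $V$, there are $\tau,\mu>0$ such that

$$\xi^\top L_*\xi+\tau\bigl(\|\Pi\xi\|^2+\|A_*\xi\|^2\bigr)\ge2\mu\|\xi\|^2\quad\text{for all }\xi\in X. \tag{3.21}$$

In particular, $L_*+\tau\Pi$ is coercive on $N(A_*)$. With the surjectivity of $A_*$, this shows that

$$\begin{pmatrix}L_*+\tau\Pi&A_*^\top\\A_*&0\end{pmatrix}$$

is invertible. The Hessian of $\ell$ with respect to $(x,\lambda)$ at $(x_*,\lambda_*)$ differs from this operator by an operator of finite rank. It is therefore Fredholm.

*Step 2: boundedness of the multipliers.* We claim that

$$\|J_k\|\le C/\nu_k\quad\text{for all }k. \tag{3.22}$$

Otherwise $\nu_k\|J_k\|\to\infty$ along a subsequence. Along it, $\nu_k\to0$ by Proposition 2.1(i), so $g_k$, $c_k$, and $\varepsilon_k$ tend to zero by (3.20). By Assumption 3.3(iii), a further subsequence is as in Step 1. Along that one, $M_k\to L_*$ and $A_k\to A_*$.

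Apply (3.21) to $\xi=Z_k^-z$ with $z\in N(\Pi Z_k^-)$, noting that $A_*\xi=(A_*-A_k)\xi$. For large $k$ in the subsequence, this gives $z^\top H_kz\ge\mu\zeta^2\|z\|^2$ on a subspace whose codimension is at most the rank of $\Pi$. Proposition 2.1(ii) then bounds $\nu_k\|J_k\|$, a contradiction.

By (3.20) and (3.22), $J_kg_k$ and $J_kv_k$ are bounded. Hence $\widetilde\lambda_k$ and $d_k$ are bounded, and Assumptions 3.1 hold. As $f$ is bounded on bounded sets, Theorem 3.2 shows that $\sigma_k=\sigma$ for large $k$, that $c_k\to0$, and that $g_k\to0$. We discard the indices before $\sigma_k$ becomes constant. Since $B_k$ is bounded and $\Gamma_k\le C/\nu_k$, (3.17) becomes

$$v_k^\top u_k\le CD_k,\qquad\|d_k\|^2\le CD_k/\nu_k. \tag{3.23}$$

By Assumption 3.3(iii), $\{x_k\}$ has a cluster point $x_*$, to which Step 1 applies. The values $\Theta_\sigma(x_k)$ decrease strictly, so

$$F_k:=\Theta_\sigma(x_k)-f(x_*)$$

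is positive and decreases to zero. The identities $\lambda_k^{\rm LS}-\lambda_*=-A_k^{-\top}\nabla_x\ell(x_k,\lambda_*)$ and $g_k=Z_k^{-\top}\nabla_x\ell(x_k,\lambda_*)$ show that

$$\|\lambda_k^{\rm LS}-\lambda_*\|+\|g_k\|+\|c_k\|\le C\|x_k-x_*\|. \tag{3.24}$$

*Step 3: the slope of the merit function.* Let $\kappa$ be given by Proposition 2.3 for $\ell$ at $(x_*,\lambda_*)$, and set

$$\theta=\max\Bigl(\frac{1+q}2,\ 1-\frac\kappa2\Bigr)\in\Bigl]\frac12,1\Bigr[ .$$

We claim that there is $\delta>0$ such that

$$F_k^\theta\|d_k\|\le CD_k\quad\text{and}\quad F_k^{2\theta}\le CD_k\qquad\text{whenever }\|x_k-x_*\|\le\delta. \tag{3.25}$$

For small $\delta$, $F_k$ is small, and in particular $F_k\le1$. By (3.24), $(x_k,\lambda_k^{\rm LS})$ then lies in the neighborhood where Proposition 2.3 applies. Fix $C_1>0$ such that $|\Theta_\sigma(x_k)-\ell(x_k,\lambda_k^{\rm LS})|\le C_1\|c_k\|$ for all $k$. We drop the index $k$ and distinguish two cases.

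Suppose first that $2C_1\|c\|\ge F$. Then $F\le CD$ by (2.13), and $F^q\le C\nu$ by (3.20). Hence (3.23) gives

$$\|d\|^2\le\frac{CD^2}{D\nu}\le\frac{CD^2}{F^{1+q}},$$

and both inequalities in (3.25) follow.

Suppose now that $2C_1\|c\|<F$. Then $t:=\ell(x,\lambda^{\rm LS})-f(x_*)$ lies in $[F/2,3F/2]$, and $\|c\|\le Ct$. By (2.4), the gradient of $\ell$ at $(x,\lambda^{\rm LS})$ is $(Z^\top g,c)$, whose norm is at most $C\nu$. Write $L=L(x,\lambda^{\rm LS})$. Proposition 2.3 provides $(\xi,\eta)\in X\times Y$ such that

$$g^\top Z\xi+c^\top\eta=t,\qquad\|\xi\|+\|\eta\|\le Ct^\kappa,\qquad\|L\xi+A^\top\eta\|+\|A\xi\|\le C\nu .$$

Set $w=Z\xi$, so that $\|w\|\le Ct^\kappa$. Since $v=-g+b$, we have, for $\delta$ small,

$$|v^\top w|\ge t-C\|c\|t^\kappa\ge t/2 .$$

Using $Z^-w=\xi-A^-A\xi$ and $Z^{-\top}A^\top=0$, we also have

$$Hw=Z^{-\top}\bigl[(L\xi+A^\top\eta)+(M-L)\xi-MA^-A\xi\bigr].$$

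Thus $\|Hw\|\le C\nu$ by (3.20), and $\|J\|\|Hw\|\le C$ by (3.22). Proposition 2.2 and (3.23) now give $t\|u\|\le CD\,t^{\kappa/2}$. Therefore

$$\|d\|\le C(\|c\|+\|u\|)\le CD\,F^{\kappa/2-1}\le CD\,F^{-\theta}.$$

Moreover, $\|v\|\ge|v^\top w|/\|w\|\ge t^{1-\kappa}/C$. By (2.9) and (3.23),

$$F^{2\theta}\le F^{2-2\kappa}\le C\|v\|^2\le CD .$$

This proves (3.25).

*Step 4: finite length and rate.* The rest follows the usual pattern [1, 2]. If $\|x_k-x_*\|\le\delta$, then (3.16), (3.25), and the concavity of $t\mapsto t^{1-\theta}$ give

$$\|x_{k+1}-x_k\|\le CF_k^{-\theta}(F_k-F_{k+1})\le C_2\bigl(F_k^{1-\theta}-F_{k+1}^{1-\theta}\bigr)$$

for some constant $C_2$. Choose $k_1$ such that $\|x_{k_1}-x_*\|+C_2F_{k_1}^{1-\theta}\le\delta$. By induction, $\|x_k-x_*\|\le\delta$ for all $k\ge k_1$. The sequence thus has finite length and converges to its cluster point $x_*$, with $\|x_k-x_*\|\le C_2F_k^{1-\theta}$ for $k\ge k_1$.

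Finally, (3.16), (3.18), and (3.25) yield

$$F_k-F_{k+1}\ge C^{-1}\min\bigl(D_k,\ D_k^2/\|d_k\|^2\bigr)\ge C^{-1}F_k^{2\theta}.$$

By the convexity of $t\mapsto t^{1-2\theta}$,

$$F_{k+1}^{1-2\theta}-F_k^{1-2\theta}\ge(2\theta-1)F_k^{-2\theta}(F_k-F_{k+1})\ge C^{-1}.$$

Hence $F_k=O(k^{-1/(2\theta-1)})$. With (3.24), this gives the stated rate for $\rho=(1-\theta)/(2\theta-1)$. □

## 4 Examples

### 4.1 Sharpness of the curvature threshold

Any rule (1.2) with positive exponents satisfies Assumption 3.1(iii), and is thus adequate for Theorem 3.2. Convergence of the iterates is more selective.

**Theorem 4.1** *Let $p,q,r>0$, $\nu'\in\,]0,1]$, and $\nu''>0$, and let $\nu_k$ be given by (1.2).*

*(a) If $p\le1$, $q<1$, and $r\le1$, every run of Algorithm TSQP that satisfies Assumptions 3.3 converges.*

*(b) Otherwise, there are a polynomial problem in at most three variables and a run satisfying Assumptions 3.3, with unit stepsizes, whose iterates do not converge. If $p>1$ or $q\ge1$, the run can be taken with $M_k=L(x_k,\lambda_k^{\rm LS})$.*

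**Proof.** In case (a), condition (3.19) holds with $\nu'$ replaced by $\min(\nu',\nu'')$, and Theorem 3.4 applies.

For (b), we give three examples. In each of them, the CG iterations are continued until the residual vanishes or (2.6) fails. We check that the unit step decreases the merit function by at least $D/2$, so that it is accepted for any $\omega<\frac12$. The variables $y$, $s$, $z$ are real, and $\psi=s^2-1$.

*The case $p>1$.* Choose an integer $N\ge4$ with $p(N-1)>N$. There is no constraint, $Z^-=I$, $M=\nabla^2f$, and

$$f(z,s)=z^N\Bigl(1-\frac{N-3}8\,\psi+\frac{(N-3)(N+2)}{128}\,\psi^2\Bigr).$$

Let $a=(N-3)/4$. At a point with $0<z\le1$ and $s=\pm1$,

$$g=\begin{pmatrix}Nz^{N-1}\\-asz^N\end{pmatrix},\qquad H=\begin{pmatrix}N(N-1)z^{N-2}&-Nasz^{N-1}\\-Nasz^{N-1}&\frac14(N-2)az^N\end{pmatrix}.$$

Since $\det H=\frac12Naz^{2N-2}$, the matrix $H$ is positive definite, and its least eigenvalue is at least $\det H/\operatorname{tr}H\ge z^N/C$. On the other hand, $\nu\le Cz^{p(N-1)}$. For small $z$, the test (2.6) never fails and $d$ is the Newton step.

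Substitution shows that $d=(-z/2,-2s)$ and $D=\frac32z^N$. The decrease of $f$ is $(1-2^{-N})z^N\ge D/2$. Starting from $(z_0,1)$ with $z_0>0$ small, the iterates are $(2^{-k}z_0,(-1)^k)$.

*The case $q\ge1$.* Let $\gamma=\min(1,1/\nu'')$ and $x=(y,s,z)$. Take

$$c=y-\frac\gamma8z\psi,\qquad f=f_0+c\,h,$$

where

$$f_0(s,z)=2z\psi+\frac{z^3}3,\qquad h(s,z)=\frac1\gamma\Bigl(2\psi+\frac{z^2}2-\frac{z^2\psi^2}{128}\Bigr).$$

We use $\|\cdot\|_P=|\cdot|$, $M=L(x,\lambda^{\rm LS})$, and the operators obtained by treating $y$ as a state variable:

$$A^-=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad Z^-=\begin{pmatrix}\gamma sz/4&\gamma\psi/8\\1&0\\0&1\end{pmatrix}.$$

Then $\lambda^{\rm LS}=-h$ and $M=\nabla^2f_0+c\nabla^2h+\nabla c\nabla h^\top+\nabla h\nabla c^\top$. With derivatives now taken with respect to $(s,z)$, it follows that

$$g=\nabla f_0+c\nabla h,\qquad v=-\nabla f_0,\qquad H=\nabla^2f_0+c\nabla^2h .$$

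Consider a point $x=(-\gamma z,s,z)$ with $s=\pm1$ and $0<z\le1$. There,

$$c=-\gamma z,\qquad g=0,\qquad v=-z\begin{pmatrix}4s\\z\end{pmatrix},\qquad H=\begin{pmatrix}z^3/16&4s\\4s&z\end{pmatrix}.$$

One finds $v^\top Hv=2z\|v\|^2$, while $\nu\le\nu''(\gamma z)^q\le z$. The first CG direction therefore passes the test. Since $\det H<0$, a second conjugate direction has negative curvature and is discarded. Hence $u=v/(2z)=(-2s,-z/2)$ and

$$x+d=(-\gamma z/2,\,-s,\,z/2).$$

At such points, $\widetilde\lambda=-z^2/(2\gamma)$, $D=\sigma\gamma z-z^3/2$, and $\Theta_\sigma=\sigma\gamma z-z^3/6$. The unit step decreases $\Theta_\sigma$ by $\sigma\gamma z/2-7z^3/48\ge D/2$. Starting from $(-\gamma,1,1)$, the iterates are $(-\gamma2^{-k},(-1)^k,2^{-k})$.

*The case $r>1$.* Choose positive integers $a$ and $N$ with $ra>a+2$, $N\ge a+3$, and $p(N-1)>a+2$. There is no constraint, $Z^-=I$, and $f(z,s)=z^N/N$. At a point with $0<z\le1$, choose a sign $\varsigma=\pm1$ and take

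$$M=z^a\begin{pmatrix}2&\varsigma z\\\varsigma z&z^2\end{pmatrix}.$$

The least eigenvalue of $M$ is at least $z^{a+2}/3$. Since $\|g\|=z^{N-1}$ and $\varepsilon\le(N+2)z^a$, we have $\nu=o(z^{a+2})$. For small $z$, the test never fails, and

$$d=\tau(-z,\varsigma),\qquad D=\tau z^N,\qquad\text{where }\tau=z^{N-2-a}\le1/N .$$

The decrease of $f$ is $z^N(1-(1-\tau)^N)/N\ge D/2$.

Starting from a small $z_0>0$, the sequence $z_{k+1}=(1-\tau_k)z_k$ decreases to zero, so $\sum_k\tau_k=\infty$. Since $s_{k+1}=s_k+\varsigma_k\tau_k$, the signs can be chosen so that $s_k$ stays in $[-2,2]$ and goes above $1$ and below $-1$ infinitely often.

In the three examples, the iterates and the operators are bounded and $\|Z_k^-w\|\ge\|w\|$ for all $w$. Thus Assumptions 3.3 hold. □

### 4.2 An optimal control problem

Let $\Omega\subset\mathbb R^3$ be bounded and open, $y_d\in L^2(\Omega)$, and $\gamma>0$. With a state $y\in H_0^1(\Omega)$ and a control $z\in L^2(\Omega)$, consider

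$$f(y,z)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\gamma2\|z\|_{L^2}^2,\qquad c(y,z)=-\Delta y+y^3-z\in H^{-1}(\Omega).$$

The operator $T=-\Delta+3y^2:H_0^1\to H^{-1}$ has an inverse that is bounded uniformly in $y$. Take

$$A^-e=(T^{-1}e,0),\qquad Z^-w=(T^{-1}w,w),\qquad M=L(x,\lambda^{\rm LS}).$$

**Corollary 4.2** *With these choices and a threshold satisfying (3.19), any bounded sequence generated by Algorithm TSQP has finite length and converges in $H_0^1\times L^2$ to a stationary point.*

**Proof.** We check Assumptions 3.3. The maps $f$ and $c$ are continuous polynomials, which gives (i). Property (ii) follows from the bound on $T^{-1}$ and the form of $Z^-$.

The reduced gradient is $g_k=\gamma z_k+T_k^{-1}(y_k-y_d)$. Its second term is bounded in $H_0^1$, hence relatively compact in $L^2$. If $g_k\to0$ and $c_k\to0$ along a subsequence, then $z_k$ converges along a further subsequence. Along that one, $-\Delta y_k+y_k^3=z_k+c_k$ converges in $H^{-1}$, and the strong monotonicity of $y\mapsto-\Delta y+y^3$ shows that $y_k$ converges in $H_0^1$. This is (iii).

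Finally, $T^{-1}$ is compact from $L^2$ to $H_0^1$. The reduced Hessian is therefore the sum of $\gamma I$ and a compact operator, which gives (iv). □

## 5 Conclusion

The curvature test of Algorithm TSQP bounds the CG step independently of the dimension, and this extends the theorem of [4] to Hilbert spaces. Under Assumptions 3.3, which include analytic data and bounded iterates, a threshold satisfying (3.19) also forces the whole sequence to converge, with finite length. Among the power rules (1.2), the admissible exponents are exactly $p\le1$, $q<1$, and $r\le1$. With exact Hessians at the current multiplier, the only change needed in the rule suggested in [4] is to replace $\|c_k\|$ by $\|c_k\|^q$ for some $q\in\,]0,1[$.

The limit is only shown to be first order stationary, and the exponent $\rho$ depends on the problem in a way that is not explicit. We also do not know whether the term $\varepsilon_k$ can be removed from (3.19) in the special case where the Hessian error comes only from using the multiplier of the previous iterate.

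## References

[1] P.-A. Absil, R. Mahony, B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 531–547.

[2] H. Attouch, J. Bolte (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116, 5–16.

[3] J. Bolte, E. Pauwels (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Mathematics of Operations Research*, 41, 442–465.

[4] L. Chauvier, A. Fuduli, J.Ch. Gilbert (2001). A truncated SQP algorithm for solving nonconvex equality constrained optimization problems. Rapport de recherche 4346, INRIA.

[5] J. Cheeger (1970). A lower bound for the smallest eigenvalue of the Laplacian. In *Problems in Analysis*, pages 195–199. Princeton University Press.

[6] R.S. Dembo, T. Steihaug (1983). Truncated-Newton algorithms for large-scale unconstrained optimization. *Mathematical Programming*, 26, 190–212.

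[7] J. Dodziuk (1984). Difference equations, isoperimetric inequality and transience of certain random walks. *Transactions of the American Mathematical Society*, 284, 787–794.

[8] L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 497–540.

[9] M.R. Hestenes, E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49, 409–436.

[10] K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 769–783.

[11] T.C. Kwok, L.C. Lau, Y.T. Lee, S. Oveis Gharan, L. Trevisan (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *Proceedings of the 45th ACM Symposium on Theory of Computing*, pages 11–20.

[12] R. Liu, S. Pan, Y. Wu, X. Yang (2022). An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119.

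[13] S. Łojasiewicz (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris.

[14] D.Q. Mayne, E. Polak (1982). A superlinearly convergent algorithm for constrained optimization problems. *Mathematical Programming Study*, 16, 45–61.

[15] L. Simon (1983). Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Annals of Mathematics*, 118, 525–571.

[16] O. Smee, F. Roosta (2026). Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683.

[17] J. Wang, C.G. Petra (2023). Local convergence of a sequential quadratic programming method for a class of nonsmooth nonconvex objectives. arXiv:2310.19286.

[18] H. Zeng, Y. Liu, W. Ouyang, A. Milzarek (2026). A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.
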